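# The Boundary Complexity of Exact ReLU Neural Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural control barrier function (NCBF) with ReLU activations can be verified exactly by listing the linear pieces of its zero level set and their intersections, and solving a nonlinear program for each. This paper asks how short that list can be, over networks of any depth and width. In state dimension $n$, the governing rate is $\varepsilon^{-n/2}$. We first show that if the largest safe set of a system with bounded inputs has one regular, positively curved boundary point, then certifying this set to accuracy $\varepsilon$ takes $\Omega(\varepsilon^{-n/2})$ pieces. Approximation without invariance needs only the classical $\varepsilon^{-(n-1)/2}$. We extend the bound to curvature of any rank and signature. We then give a quadratic system with a quadratic barrier of margin $\varepsilon$, for which an NCBF with $N$ pieces certifies volume $O(N\varepsilon^{n/2})$. Finally, we show that the exponent is optimal. Every smooth, positively curved convex barrier set with margin $\varepsilon$ is certified by a network with one hidden layer whose pieces and intersections number $O(\varepsilon^{-n/2})$ in total.

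## 1 Introduction

A control barrier function certifies safety by describing a set of safe states that the system can be kept inside [1]. Neural networks can describe complicated sets, but a trained network certifies nothing until it has been verified. Zhang, Wu, Vorobeychik and Clark [2] gave exact verification conditions for ReLU networks. Their algorithm enumerates the activation regions that meet the zero level set and checks each region and each intersection of regions. Their experiments reach more than $2\times10^5$ activation sets in six dimensions, and they conjecture that tighter enumeration would slow this growth. The later method SEEV [3] enumerates exactly and penalizes the number of boundary regions during training.

In this paper, we study how far any such improvement can go. Enumeration must list the pieces that the network has, and training must produce a network whose superlevel set is invariant. We therefore bound the number of pieces of *every* valid NCBF. The difficulty is that the certified set need not be convex, its pieces may be steep or very thin, and the input may be chosen freely at every intersection.

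We prove two lower bounds and a matching upper bound. The first lower bound applies to any system near a regular curved point of its largest safe set. It rests on the exact condition of [2] at the intersections. The second holds for an explicit system, even if the certified set is only required to have a fixed positive volume. The upper bound places tangent hyperplanes along trajectories. All three results come from one shape: a valid piece of a curved boundary can have width $\sqrt\varepsilon$ in $n-2$ directions, but only width $\varepsilon$ in the last.

**Related Work** A convex body can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(n-1)/2})$ facets [4], and even with that many faces of all dimensions [5]. The rate is sharp for smooth, positively curved bodies [6]. These results involve no dynamics. Preserving a safety margin $\varepsilon$ by interpolation, as is done for piecewise affine Lyapunov functions [7], calls for mesh width of order $\varepsilon$ and gives order $\varepsilon^{-(n-1)}$ boundary pieces. Our results close the gap between these two exponents. In the plane, the need for order $1/\varepsilon$ edges for a weakly damped rotation is classical [8].

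For switched and piecewise linear systems, Ahmadi and Jungers [9] show that the number of pieces has no bound in terms of dimension alone, and [10, 11] give upper bounds in terms of robustness or precision. Ren et al. [12] show that intersections need not be checked when there is no input. Villanueva and Houska [13] prove that verifying control invariance of polytopes is coNP-complete. Our bounds are unconditional and hold in fixed dimension. Cells with widths $\varepsilon$ and $\sqrt\varepsilon$ also occur in Gupta's approximation of pseudoconvex domains by analytic polyhedra [14]. Our proofs borrow inf-convolution and the measurement of contact sets from viscosity theory [15], and they use John's theorem [16] in the way that is standard for nearly flat caps.

**Organization** Section 2 fixes the model and notation. Section 3 states the problem and the lower bounds. Section 4 gives the construction. Section 5 applies the results to two systems, and Section 6 concludes. Proofs are in the supplementary material.

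## 2 Model and Preliminaries

This section defines valid barrier functions and the quantities that we count.

### 2.1 System Model and Valid Barrier Functions

We consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$
where $n\ge2$, the maps $f$ and $g$ are smooth, and $\mathcal U$ is a compact convex polytope. A single point $\mathcal U$ gives an open-loop system. A set is *controlled invariant* if, from each of its points, some measurable input keeps the state in the set for all $t\geq0$.

Let $\mathcal C$ be the safe region. The *viability kernel* $\mathcal K$ is the set of states from which the system can be kept in $\mathcal C$ forever. It is the largest controlled invariant subset of $\mathcal C$. A ReLU network $b:\mathbb R^n\to\mathbb R$ is a *valid NCBF* if $\mathcal D=\{b\ge0\}$ is controlled invariant and contained in $\mathcal C$. In that case $\mathcal D\subseteq\mathcal K$.

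The conditions of [2] ask that at each $x\in\partial\mathcal D$, some velocity $f(x)+g(x)u$ lie in the tangent cone of $\mathcal D$. For compact $\mathcal D$ this is equivalent to controlled invariance [17]. We use the following form of its necessity.

**Lemma 1.** *If a differentiable function $W$ has a local minimum at $x$ over a controlled invariant set, then $\max_{u\in\mathcal U}\nabla W(x)\cdot(f(x)+g(x)u)\ge0$.*

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $n$ and on the system, but never on $\varepsilon$ or on the network.

### 2.2 Activation Sets, Pieces and Cells

We follow the notation of [2]. For a set $\mathbf S$ of neurons, $\overline{\mathcal X}(\mathbf S)$ is the set of states at which the pre-activations in $\mathbf S$ are nonnegative and all others are nonpositive. It is a convex polyhedron on which $b$ is affine. We write $\mathbf S(x)=\{\mathbf S:x\in\overline{\mathcal X}(\mathbf S)\}$.

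Two zeros of $b$ belong to the same *cell* if they have the same $\mathbf S(x)$. Equivalently, every pre-activation has the same sign ($+$, $0$ or $-$) at both. A cell is given by affine equations and strict inequalities, so it is convex and open in its affine hull. Define
$$N(b)=\#\{\mathbf S:\overline{\mathcal X}(\mathbf S)\cap\{b=0\}\neq\emptyset\},\qquad Q(b)=\#\{\text{cells of }b\}.$$
Each cell is a different activation set or intersection of activation sets. The verifier of [2] therefore has at least $\max\{N(b),Q(b)\}$ cases to check.

The distinct sets $\overline{\mathcal X}(\mathbf S)$ with nonempty interior tile $\mathbb R^n$, and we call them *regions*. If a region contains both a zero and a negative value of $b$, its intersection with $\{b=0\}$ is a *piece*. There are at most $N(b)$ pieces, counted once per region. Each is convex and lies in a hyperplane.

The union of the pieces is $\partial\mathcal D$. Indeed, each point of a piece is the end of a segment on which $b<0$, and each point of $\partial\mathcal D$ is a limit of points of one region at which $b<0$. It follows that a cell meeting $\partial\mathcal D$ is contained in a piece, and hence in $\partial\mathcal D$.

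## 3 Problem Formulation and Lower Bounds

We state the problem and then give one lower bound in terms of accuracy and one in terms of safety margin.

### 3.1 Problem Formulation

**Problem 1.** *Given the system (1), a safe region, and a set of states to be certified, how small can $N(b)$ and $Q(b)$ be for a valid NCBF of arbitrary depth and width?*

### 3.2 The Cost of Certifying the Viability Kernel

The following example shows informally why invariance costs more than approximation.

**Example:** Let $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$, and $\mathcal C=\{x_1\le0\}$. For $x_2>0$ the kernel is given by $B=-x_1-x_2^2/2\ge0$. On a bounded arc, an inscribed polygon with vertex spacing $\Delta$ in $x_2$ has error of order $\Delta^2$. It is not invariant, since full braking from a vertex follows the parabola and leaves the polygon. If each edge instead starts in the direction of full braking, then $B$ drops by $\Delta^2/2$ along it. These losses add up over order $1/\Delta$ edges, and the error becomes of order $\Delta$.

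**Definition 1.** A point $x_0\in\partial\mathcal K\cap\operatorname{int}\mathcal C$ is *regular of rank $r$* if the following hold.

1. Near $x_0$ we have $\mathcal K=\{B\ge0\}$, where $B$ is smooth and $\nabla B(x_0)\ne0$.
2. The function $u\mapsto\nabla B(x_0)\cdot g(x_0)u$ has a unique maximizer $u^*$ on $\mathcal U$.
3. The restriction $H$ of $\nabla^2B(x_0)$ to $T=\nabla B(x_0)^\perp$ has rank $r$, and $F=f+gu^*$ satisfies $F(x_0)^{\top}\nabla^2B(x_0)F(x_0)\ne0$.

The last condition says that the boundary is curved in the direction of the safest trajectory. Let $\mathcal K_\varepsilon=\{x\in\mathcal K:\operatorname{dist}(x,\partial\mathcal K)\ge\varepsilon\}$.

**Theorem 1.** *Let $x_0$ be regular of rank $r$, and let $\Omega$ be an open neighborhood of $x_0$. There is $c>0$ such that the following hold for all sufficiently small $\varepsilon$ and every valid NCBF $b$.*

*(i) If $\mathcal D\supseteq\mathcal K_\varepsilon\cap\Omega$, then $Q(b)\ge c\,\varepsilon^{-(r+1)/2}$.*

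*(ii) If $\mathcal D\supseteq\mathcal K_\varepsilon\cap\Omega$ and $H$ is semidefinite, then $N(b)\ge c\,\varepsilon^{-(r+1)/2}$.*

*(iii) If $\operatorname{vol}((\mathcal K\setminus\mathcal D)\cap\Omega)\le\varepsilon$ and $H$ is negative definite, then $b$ has at least $c\,\varepsilon^{-n/2}$ cells of dimension zero.*

The proof is in Section A.2. For full rank $r=n-1$, the exponent is $n/2$. Part (ii) covers every regular point of a linear system with a convex safe region, since $\mathcal K$ is then convex.

Intuitively, the gap between $\mathcal D$ and $\partial\mathcal K$, measured in suitable coordinates, can only shrink along the safest trajectory. It starts at order $\varepsilon$, so it typically shrinks at rate $O(\varepsilon)$. Most of the relevant boundary is therefore tangent to the flow up to an angle $O(\varepsilon)$. A flat cell can achieve this only on a slab of width $O(\varepsilon)$.

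### 3.3 The Cost of a Small Safety Margin

One might hope to avoid Theorem 1 by certifying a smaller set with a more convenient shape. In general this does not help. Let $\bar x=\frac54e_2$ and consider
$$\dot x=(1-|x|^2)e_1+2x_1x-\varepsilon(x-\bar x)+ue_1,\qquad |u|\le\varepsilon,\qquad \mathcal C=\{|x-\bar x|\le1\}. \tag{2}$$

**Theorem 2.** *Let $0<\varepsilon\le1$. With $u=0$, the vector field (2) points into the ball $\{|x-\bar x|\le\frac34\}$ with normal speed $\frac34\varepsilon$. Nevertheless, every valid ReLU NCBF for (2) satisfies*
$$\operatorname{vol}(\mathcal D)\le C\,N(b)\,\varepsilon^{n/2},$$
*where $C$ depends only on $n$.*

The proof is in Section A.3. One quadratic barrier certifies the same ball for every $\varepsilon$, while ReLU networks with $o(\varepsilon^{-n/2})$ boundary activation sets certify vanishing volume. The bound holds in particular when $u=0$ is imposed, so it also limits the verifier of [12], which skips intersections.

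## 4 An Optimal Construction

Let $\mathcal G$ be a compact convex body whose boundary $\Sigma$ is smooth and has positive principal curvatures, such as an ellipsoid. Let $\nu$ be its inward unit normal. A Lipschitz policy $\mu:\mathbb R^n\to\mathcal U$ has *margin $\varepsilon$* on $\mathcal G$ if $F=f+g\mu$ satisfies $\nu\cdot F\ge\varepsilon$ on $\Sigma$.

We build an NCBF in three steps. **(Step 1)** Choose well separated trajectories on $\Sigma$ and sample them densely. **(Step 2)** Form a polytope from shifted tangent hyperplanes at the samples. **(Step 3)** Use one neuron per hyperplane. The construction has a small parameter $h$, which will be a constant multiple of $\varepsilon$.

### 4.1 Sampling Along Trajectories

Let $v=F-(\nu\cdot F)\nu$ be the tangential part of $F$, and let $\Phi_t$ be its flow on $\Sigma$. Fix a small constant $\tau\in(0,1]$, specified in Section A.4. Choose a maximal set $\Gamma\subset\Sigma$ such that the arcs $\Phi_{[-\tau,\tau]}(\gamma)$, $\gamma\in\Gamma$, are at mutual distance greater than $\sqrt h$. For $\gamma\in\Gamma$ put
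$$s=|v(\gamma)|,\qquad k=1+\lfloor s^2/h\rfloor,\qquad \Delta=\tau/k.$$
The *chain* of $\gamma$ consists of the *sites* $p=\Phi_{j\Delta}(\gamma)$ for integers $|j|\le3k$. Sites with different labels $(\gamma,j)$ count as different.

**Lemma 2.** *For small $h$ there are at most $Ch^{-n/2}$ sites. Every point of $\Sigma$ is within $C\sqrt h$ of a site with $|j|\le2k$. A ball of radius $R\sqrt h$ meets at most $C(R)$ chains.*

### 4.2 An Invariant Polytope

For a constant $A$, define
$$\ell_p(x)=\nu(p)\cdot(x-p)+a_p,\qquad a_p=Ah\max\{0,|j|/k-2\},$$
and let $\mathcal P=\{x:\ell_p(x)\ge0\text{ for all sites }p\}$. Then $\mathcal P\supseteq\mathcal G$. The offsets $a_p$ gradually lift the ends of each chain off the polytope. Call two sites *neighbors* if their functions $\ell_p$ vanish at a common point of $\mathcal P$. Put $\omega(p)=D\nu(p)v(p)$.

**Lemma 3.** *For a suitable constant $A$ and small $h$, the polytope $\mathcal P$ lies within $Ch$ of $\mathcal G$, and each site has at most $C$ neighbors. If $x\in\mathcal P$ and $\ell_p(x)=0$, then*
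$$|x-p|\le C\sqrt h,\qquad |\omega(p)\cdot(x-p)|\le Ch,\qquad \nu(p)\cdot F(x)\ge\varepsilon/2-Ch. \tag{3}$$

The two adjacent sites of the chain confine the facet of $p$ to a thin slab. Within that slab, replacing the true normal by $\nu(p)$ costs only $O(h)$ of margin.

### 4.3 The Network

For a small $\beta>0$, let
$$b(x)=\beta-\sum_p\operatorname{ReLU}(-\ell_p(x)). \tag{4}$$

**Theorem 3.** *Suppose that $\mu$ has margin $\varepsilon\in(0,1]$ on $\mathcal G$. For suitable $h$ and $\beta$, the set $\mathcal D$ of the network (4) contains $\mathcal G$, lies within $\varepsilon$ of $\mathcal G$, and is invariant under $\mu$. The number of neurons, $N(b)$ and $Q(b)$ are all at most $C\varepsilon^{-n/2}$, and $|\mathbf S(x)|\le C$ at every zero of $b$.*

*The constant depends only on $n$, on upper and lower curvature bounds for $\Sigma$, on the $C^2$ norm of $\nu$, and on the size and Lipschitz constant of $F$ within distance $1$ of $\mathcal G$.*

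The proofs are in Sections A.4–A.6. Since $|\mathbf S(x)|$ is bounded, even the family of all collections of activation sets with a common zero, which is what [2] enumerates, has size $O(\varepsilon^{-n/2})$.

**Corollary 1.** *The following hold as $\varepsilon\to0$ and $Q\to\infty$.*

*(i) For (2), the least $N(b)$ over valid NCBFs with $\mathcal D\supseteq\{|x-\bar x|\le\frac34\}$ is $\Theta(\varepsilon^{-n/2})$.*

*(ii) Let $\mathcal K$ be a smooth, positively curved convex body with a regular point. Suppose that one Lipschitz policy has margin $c\varepsilon$ on $\mathcal K_\varepsilon$ for all small $\varepsilon$. Then the least $N(b)$ and the least $Q(b)$ over valid NCBFs with $\mathcal D\supseteq\mathcal K_\varepsilon$ are both $\Theta(\varepsilon^{-n/2})$. The infimum of $\operatorname{vol}(\mathcal K\setminus\mathcal D)$ over valid NCBFs with at most $Q$ cells is $\Theta(Q^{-2/n})$.*

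Part (i) combines Theorems 2 and 3. Part (ii) combines Theorem 1 with Theorem 3 for $\mathcal G=\mathcal K_\varepsilon$. These bodies have uniform geometric bounds, and taking $c\le1$ ensures $\mathcal D\subseteq\mathcal K$.

## 5 Case Studies

We check the hypotheses analytically for two systems.

**Obstacle Avoidance:** Consider the aircraft benchmark of [2], with a limit on the turn rate:
$$\dot y=e(\psi)=(\sin\psi,\cos\psi),\qquad\dot\psi=u,\qquad |u|\le1,\qquad\mathcal C=\{|y|\ge\tfrac15\}.$$
Let $w=(\cos\psi,-\sin\psi)$, and let $c_\pm=y\pm w$ be the centers of the two turning circles. Then $\dot c_\pm=(1\mp u)e$ and $\frac{d}{dt}|c_\pm|^2=2(1\mp u)\,y\cdot e$.

On the open set $\{y\cdot e<0\}$, the kernel is $\{\max|c_\pm|\ge\frac65\}$. Indeed, if $|c_\pm|\ge\frac65$, the constant input $\pm1$ is safe. Suppose instead that both norms are smaller. They cannot increase while $y\cdot e<0$. Since $\frac{d}{dt}|y|^2=2y\cdot e$, the quantity $y\cdot e$ either reaches zero or tends to zero along a sequence of times. At those times $\max|c_\pm|-|y|$ equals or tends to $1$, so $|y|$ falls below $\frac15$.

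Take a point with $y\cdot e<0<y\cdot w$ and $|c_+|=\frac65$. It lies in $\operatorname{int}\mathcal C$. Near it, $B=|c_+|^2-\frac{36}{25}$ and $u^*=1$. In terms of $dc=dy-e\,d\psi$, the tangent plane is $c_+\cdot dc=0$, and
$$H=2|dc|^2-2(c_+\cdot w)\,d\psi^2,\qquad c_+\cdot w>1.$$
This form has rank two and is nonzero on $F$, for which $dc=0$ and $d\psi=1$. By Theorem 1(i), accuracy $\varepsilon$ near this point requires $\Omega(\varepsilon^{-3/2})$ cells. A triangulation with $O(\varepsilon^{-1})$ faces approximates the same surface patch equally well.

**Rotation with a Repelling Boundary:** Let $J\ne0$ be skew-symmetric, and consider
$$\dot x=Jx+(|x|^2+u)x,\qquad|u|\le1,\qquad\mathcal C=\{|x|\le2\}.$$
Since $\frac d{dt}|x|^2=2|x|^2(|x|^2+u)$, the kernel is the unit ball. Every boundary point with $Jx_0\ne0$ is regular of rank $n-1$. The policy $u=-1$ has margin $(1-\varepsilon)(2-\varepsilon)\varepsilon$ on $\mathcal K_\varepsilon$. Corollary 1(ii) therefore applies in every dimension $n\geq 2$.

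## 6 Conclusion

This paper bounded the number of boundary pieces and intersections that a valid ReLU NCBF must have. Near a regular point with nondegenerate curvature, accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-n/2})$ of them, whatever the architecture or training method. For smooth, positively curved convex barriers with margin $\varepsilon$, the worst case is exactly $\Theta(\varepsilon^{-n/2})$, and one hidden layer attains it.

The lower bounds assume bounded inputs. They limit verifiers that enumerate pieces or cells, and do not rule out methods that certify many pieces at once. We have not proved a matching upper bound for nonconvex sets, including the obstacle avoidance example.

## A Supplementary Material

Sections A.1–A.3 prove the lower bounds, and Sections A.4–A.6 analyze the construction. We use John's theorem in this form: a convex body in $\mathbb R^d$ contains an ellipsoid whose dilation by $d$ about its center contains the body.

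### A.1 Proof of Lemma 1

Let $x(t)$ start at $x$ and stay in the set. Let $\bar u_t\in\mathcal U$ be the average of its input over $[0,t]$. Then $x(t)=x+t(f(x)+g(x)\bar u_t)+o(t)$. Divide $W(x(t))-W(x)\ge0$ by $t$ and let $t\to0$. ∎

### A.2 Proof of Theorem 1

**Coordinates.** Scale $B$ so that $\nu_0=\nabla B(x_0)$ is a unit vector. Let $\Sigma$ be the part of $\{B=0\}$ near $x_0$. Since $\mathcal U$ has finitely many vertices,
$$u^*\text{ maximizes }\zeta\cdot g(x)u\text{ on }\mathcal U\text{ for all }(x,\zeta)\text{ near }(x_0,\nu_0). \tag{5}$$
Lemma 1, applied to $\mathcal K$ and $B$, gives $\nabla B\cdot F\ge0$ on $\Sigma$. If this were strict at some point, nearby states with $B<0$ would reach $\mathcal K$ under $u^*$ without leaving $\mathcal C$. They would then belong to $\mathcal K$, which is false. Hence $F$ is tangent to $\Sigma$.

Also $F(x_0)\ne0$. Use $B$ as one coordinate on the hyperplane $x_0+F(x_0)^\perp$, and extend along the flow of $F$. This gives smooth coordinates $(q,z)\in\mathbb R^{n-1}\times\mathbb R$, centered at $x_0$, with
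$$Dq\,F=e_1,\qquad\nabla z\cdot F=0,\qquad\mathcal K=\{z\ge0\},\qquad\nabla z(x_0)=\nu_0 .$$
The function $z$ is a smooth multiple of $B$, with factor $1$ at $x_0$. Its Hessian at $x_0$ therefore restricts to $H$ on $T$.

Write points as $x_0+a+s\nu_0$ with $a\in T$, and let $\pi(x)=a$. Then $\Sigma$ is a graph $s=\phi(a)$ with $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=-H$.

The first lemma bounds the part of a nearly flat set on which a fixed normal is almost orthogonal to the flow.

**Lemma 4.** *If $\rho>0$ is small enough, the following holds for every $R$ and all small $\varepsilon$, with $C$ depending on $R$. Let $E$ be a convex set within distance $2\rho$ of $x_0$ and within distance $R\varepsilon$ of $\Sigma$.*

*(a) If $|\xi-\nu_0|\le\sqrt\rho$, then $\operatorname{vol}\{x\in E:|\xi\cdot F(x)|\le R\varepsilon\}\le C\varepsilon^{(r+3)/2}$.*

*(b) If $H$ is semidefinite, then the perimeter of $\pi(E)$ in $T$ is at most $C\varepsilon^{(r-1)/2}$.*

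*Proof.* Enlarging $E$ slightly, we may assume that $P=\pi(E)$ is a convex body. By John's theorem, $P$ contains a box whose dilation by a constant contains $P$. Let the box have orthonormal axes $t_1,\dots,t_{n-1}$ and half-lengths $l_i\le C$. Entries of vectors and matrices below refer to these axes.

On $E$ we have $s=\phi(a)+O(\varepsilon)$. Convexity of $E$ then gives
$$\phi(a)+\phi(a')-2\phi\big(\tfrac{a+a'}2\big)=O(\varepsilon)\qquad\text{for }a,a'\in P.$$
Consider the parallelogram with a vertex at the center of the box and sides $l_it_i/2$ and $l_jt_j/2$, where $i=j$ is allowed. Apply the last estimate to both diagonals and subtract. This shows that $l_il_j$ times an average of $\partial_i\partial_j\phi$ is $O(\varepsilon)$. Thus, for any fixed $\gamma>0$ and small enough $\rho$,
$$|H_{ij}|\ge\gamma\quad\Longrightarrow\quad l_il_j\le C\varepsilon. \tag{6}$$

(a) Put $v=F(x_0)\in T$ and $\omega=Hv$. The matrix
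$$\begin{pmatrix}H&\omega\\ \omega^{\top}&0\end{pmatrix}$$
is congruent to $\operatorname{diag}(H,-v^{\top}Hv)$, so it has rank $r+1$. The sum of the squares of its minors of order $r+1$ does not depend on the orthonormal axes. Hence one of these minors has absolute value at least $c$. That minor uses the last row and the last column, because deleting either leaves rank $r$.

One term in the expansion of this minor also has absolute value at least $c$, and all entries are bounded. We obtain a constant $\gamma>0$, independent of the axes and of $\rho$, together with distinct indices $i_1,\dots,i_r$ and distinct indices $j_1,\dots,j_r$ such that
$$|\omega_{i_1}|\ge\gamma,\qquad|\omega_{j_1}|\ge\gamma,\qquad|H_{i_kj_k}|\ge\gamma\quad(2\le k\le r).$$
By (6), $\prod_{k\ge2}l_{i_k}l_{j_k}\le C\varepsilon^{r-1}$. After exchanging the two lists if necessary, $\prod_{k\ge2}l_{i_k}\le C\varepsilon^{(r-1)/2}$. Therefore
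$$\prod_{i\ne i_1}l_i\le C\varepsilon^{(r-1)/2}.$$

Let $G(a)=\xi\cdot F(x_0+a+\phi(a)\nu_0)$. Differentiating $\nabla z\cdot F=0$ shows that $\nabla G(0)=-\omega$ when $\xi=\nu_0$. For small $\rho$, it follows that $|\partial_{i_1}G|\ge\gamma/2$ on $P$. The set in (a) satisfies $|G(a)|\le C\varepsilon$ and $|s-\phi(a)|\le C\varepsilon$. Integrate first in $s$, then along $t_{i_1}$, and then along the other axes. This bounds its volume by $C\varepsilon\cdot\varepsilon\cdot\varepsilon^{(r-1)/2}$.

(b) The principal minors of $H$ of order $r$ sum to the product of its nonzero eigenvalues, so one of them has absolute value at least $c$. By Hadamard's inequality for semidefinite matrices, $r$ diagonal entries satisfy $|H_{ii}|\ge\gamma$ for a constant $\gamma>0$. By (6), $r$ of the $l_i$ are at most $C\sqrt\varepsilon$. Every product of $n-2$ distinct half-lengths is then at most $C\varepsilon^{(r-1)/2}$. The claim follows because perimeter is monotone under inclusion of convex bodies. ∎

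**Touching $\mathcal D$ from outside.** Fix a small $\rho$, and let $O\subset\Omega$ be the closed ball of radius $\rho$ about $x_0$. Fix a cube $\Pi=[-\rho',\rho']^{n-1}$ so small that all points with $q\in2\Pi$ and $|z|\le\rho'$ lie in $\operatorname{int}O$. From now on, constants may depend on $\rho$ and $\rho'$, except in terms written $O(\rho)$. For $\Lambda>0$ and $p\in\Pi$, define
$$W_p(x)=z(x)+\frac\Lambda2|q(x)-p|^2,\qquad M(p)=\min_{x\in\mathcal D\cap O}W_p(x).$$
Since $\mathcal D\subseteq\mathcal K$, both terms of $W_p$ are nonnegative on $\mathcal D\cap O$. For a minimizer $x$, put
$$\eta=\Lambda(p-q(x)),\qquad\zeta=\nabla W_p(x)=\nabla z(x)-Dq(x)^{\top}\eta .$$

**Lemma 5.** *Suppose that, for all $p\in\Pi$, all minimizers lie in $\operatorname{int}O$ and have $|\eta|\le2\rho$. Then each minimizer $x$ lies in $\partial\mathcal D$, and $\zeta$ is orthogonal to its cell. For almost every $p\in\Pi$,*
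$$-\partial_1M(p)=-\eta_1=\zeta\cdot F(x)\ge0. \tag{7}$$

*Proof.* We have $\zeta=\nu_0+O(\rho)\neq0$, so $x\in\partial\mathcal D$. The cell of $x$ lies in $\mathcal D$ and is open in its affine hull, so $\zeta$ is orthogonal to it. Lemma 1 and (5) give $\zeta\cdot F(x)\ge0$. The choice of coordinates gives $\zeta\cdot F(x)=-\eta_1$. Finally, $M$ is Lipschitz, and $M(p')\le W_{p'}(x)$ with equality at $p'=p$. Hence $\nabla M(p)=\eta$ at interior points of differentiability. ∎

**Proof of (i).** Take $\Lambda=\rho^2/\varepsilon$, which exceeds $1$ for small $\varepsilon$. Since $|\nabla z|\le2$ near $x_0$, the point with coordinates $(p,2\varepsilon)$ lies in $\mathcal K_\varepsilon\cap\Omega\subseteq\mathcal D$. Hence $0\le M\le2\varepsilon$ on $\Pi$. Every minimizer satisfies
$$0\le z(x)\le2\varepsilon,\qquad|q(x)-p|\le2\varepsilon/\rho,\qquad|\eta|\le2\rho,$$
so Lemma 5 applies. Note also that $\partial\mathcal D\cap O$ lies within $\varepsilon$ of $\Sigma$.

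Integrating in $p_1$ gives $\int_\Pi(-\partial_1M)\le C\varepsilon$. By (7) and Markov's inequality, there is a set $\mathcal A\subseteq\Pi$ of at least half the measure of $\Pi$ on which
$$0\le\zeta\cdot F(x)\le C\varepsilon .$$
For each $p\in\mathcal A$ choose a minimizer. We show that each cell is chosen for a set of $p$ of outer measure at most $C\varepsilon^{(r+1)/2}$. This proves (i).

Consider a chosen cell of dimension $j\le n-1$, and let $E$ be its intersection with $O$. It is a convex subset of $\partial\mathcal D$. The vector $\xi=\zeta/(\zeta\cdot\nu_0)$ belongs to
$$\Xi=\{\xi:\ \xi\text{ is orthogonal to the cell},\ \xi\cdot\nu_0=1,\ |\xi-\nu_0|\le\sqrt\rho\}.$$
This is a bounded subset of an affine space of dimension $n-1-j$. The minimizer belongs to
$$E_\xi=\{x\in E:|\xi\cdot F(x)|\le C\varepsilon\}.$$
Thicken $E_\xi$ by $\varepsilon$ in the $n-j$ directions orthogonal to the cell. Lemma 4(a), applied to the $\varepsilon$-neighborhood of $E$, gives
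$$\varepsilon^{n-j}\operatorname{vol}_j(E_\xi)\le C\varepsilon^{(r+3)/2}\qquad\text{for all }\xi\in\Xi.$$

Expanding $\xi$ in the basis $\nabla z(x),\nabla q_1(x),\dots,\nabla q_{n-1}(x)$ recovers $\eta$ as a smooth function $\eta(x,\xi)$ near $(x_0,\nu_0)$. Then $p=q(x)+\eta(x,\xi)/\Lambda$. As a function of $(x,\xi/\Lambda)$, this has a Lipschitz constant independent of $\Lambda\ge1$. The pair $(x,\xi/\Lambda)$ ranges over a subset of an affine space of dimension $n-1$. By Fubini's theorem, the corresponding values of $p$ have measure at most
$$C\Lambda^{-(n-1-j)}\sup_{\xi\in\Xi}\operatorname{vol}_j(E_\xi)\le C\varepsilon^{n-1-j}\,\varepsilon^{(r+3)/2-(n-j)}=C\varepsilon^{(r+1)/2}. \tag{8}$$

**Proof of (ii).** Keep the same $\mathcal A$, and assign each chosen minimizer to a piece containing it. Fix a piece. Let $E$ be its intersection with $O$, and let $P=\pi(E)$.

Suppose first that $\pi(x)$ is interior to $P$. Since $E$ lies in a hyperplane, it has dimension $n-1$ and $x$ is in its relative interior. Then $\zeta$ is orthogonal to $E$. The argument for (8), with $j=n-1$, bounds the measure of these $p$ by $C\varepsilon^{(r+1)/2}$.

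Otherwise $\pi(x)\in\partial P$. The map $\kappa(a)=q(x_0+a+\phi(a)\nu_0)$ is bi-Lipschitz near $0$, and $|p-\kappa(\pi(x))|\le C\varepsilon$. So $\kappa^{-1}(p)$ is within $t=C\varepsilon$ of $\partial P$. Because $P$ is convex, the $t$-neighborhood of $\partial P$ has measure at most $2t$ times the perimeter of the $t$-neighborhood of $P$. By Lemma 4(b), applied to the $t$-neighborhood of $E$, this is at most $C\varepsilon^{(r+1)/2}$.

Thus each piece accounts for at most $C\varepsilon^{(r+1)/2}$ of the measure of $\mathcal A$, which proves (ii).

**Proof of (iii).** Take $\Lambda=\rho$. Every ball in $\mathcal K\cap\Omega$ of volume greater than $\varepsilon$ meets $\mathcal D$. Hence $M\le C\varepsilon^{1/n}$ on $\Pi$. As $\varepsilon\to0$, the minimizers approach the point with coordinates $(p,0)$, uniformly in $p$ and $b$. So Lemma 5 applies.

At a minimizer, $\nabla^2W_p=\nabla^2z(x_0)+O(\rho)$ and $\zeta=\nu_0+O(\rho)$. For small $\rho$, this Hessian is negative definite on $\zeta^\perp$. A local minimum over a cell is then possible only if the cell is a single point.

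For small $\varepsilon$ we have $M<\rho'$. By the definition of $M$, the points $(p,z)$ with $0\le z<M(p)$ lie in $\mathcal K\setminus\mathcal D$. Thus $\int_\Pi M\le C\varepsilon$. Let $\chi\ge0$ be a smooth cutoff, supported in the interior of $\Pi$ and equal to $1$ on $\frac12\Pi$. By (7),
$$\int_{\frac12\Pi}|\partial_1M|\le-\int\chi\,\partial_1M=\int M\,\partial_1\chi\le C\varepsilon.$$
So $M+|\partial_1M|\le C\varepsilon$ on a set of $p$ of measure at least $c$. For almost all such $p$,
$$|p-q(x)|\le C\sqrt\varepsilon,\qquad|p_1-q_1(x)|\le C\varepsilon.$$
A single point $x$ satisfies these inequalities for a set of $p$ of measure at most $C\varepsilon\cdot\varepsilon^{(n-2)/2}$. There are therefore at least $c\varepsilon^{-n/2}$ cells of dimension zero. ∎

### A.3 Proof of Theorem 2

Let $F_0=(1-|x|^2)e_1+2x_1x$, which is the stereographic image of a rotation of the sphere. Let $F=F_0-\varepsilon(x-\bar x)$. Direct computation gives
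$$\nabla(1+|x|^2)\cdot F_0=2x_1(1+|x|^2),\qquad e_2\cdot F_0=2x_1x_2,\qquad\operatorname{div}F_0=2nx_1.$$
The function $B=\frac9{16}-|x-\bar x|^2=\frac52x_2-1-|x|^2$ therefore satisfies $\nabla B\cdot F_0=2x_1B$. So $F_0$ is tangent to $\{B=0\}$, and the first claim follows.

The density $\varrho=(1+|x|^2)^{-n}$ satisfies $\operatorname{div}(\varrho F_0)=0$. On $\mathcal C$ we thus have
$$|\operatorname{div}(\varrho F)|\le C\varepsilon,\qquad c\le\varrho\le1,\qquad|x_1|\le1,\qquad x_2\ge\tfrac14.$$

**Total flux.** Let $b$ be valid. Let $Z$ range over its pieces of dimension $n-1$, counted once per region. Let $\nu$ be the unit normal of $Z$ that points away from the negative part of its region. For every smooth vector field $Y$,
$$\int_{\mathcal D}\operatorname{div}Y=-\sum_Z\int_Z\nu\cdot Y. \tag{9}$$
To see this, cut $Y$ off outside a neighborhood of $\mathcal C$, and apply the divergence theorem to the negative part of each region. The contributions of faces inside $\{b<0\}$ cancel.

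Put $\alpha_Z=|\nu_1|\operatorname{area}(Z)$ and $\alpha=\sum_Z\alpha_Z$. Taking $Y=x_1e_1$ in (9) gives $\operatorname{vol}(\mathcal D)\le\alpha$.

At a point in the relative interior of $Z$, the region contains an open half-ball on which $b<0$. That point is a local minimizer of $\nu\cdot x$ over $\mathcal D$. By Lemma 1 and continuity,
$$G_Z:=\nu\cdot F+\varepsilon|\nu_1|\ge0\quad\text{on }Z.$$
Taking $Y=\varrho F$ in (9) now gives
$$\sum_Z\int_ZG_Z\le C\sum_Z\int_Z\varrho\,G_Z\le C\varepsilon\operatorname{vol}(\mathcal D)+C\varepsilon\alpha\le C\varepsilon\alpha. \tag{10}$$

**Flux through one piece.** Let $\nu_1\ne0$, and let $Z$ lie in the hyperplane $\nu\cdot x=d$. On this hyperplane,
$$G_Z(x)=-\nu_1|x|^2+2d\,x_1+\text{const}.$$
Put $\lambda=\max_ZG_Z/|\nu_1|$. For $x,x'\in Z$,
$$\Big|G_Z(x)+G_Z(x')-2G_Z\big(\tfrac{x+x'}2\big)\Big|=\tfrac12|\nu_1|\,|x-x'|^2.$$
Since $0\le G_Z\le\lambda|\nu_1|$, we get $\operatorname{diam}Z\le2\sqrt\lambda$.

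The vector $w=e_2-\nu_2\nu$ is parallel to the hyperplane and has $0<|w|\le1$. The derivative of $G_Z$ along $w$ is
$$-2\nu_1(x_2-\nu_2d)-2d\,\nu_1\nu_2=-2\nu_1x_2.$$
As $x_2\ge\frac14$, every chord of $Z$ parallel to $w$ has length at most $2\lambda$. Hence
$$\operatorname{area}(Z)\le C\lambda\cdot\lambda^{(n-2)/2}=C\lambda^{n/2}.$$

The mean of a nonnegative quadratic polynomial over a convex body is at least $c$ times its maximum, where $c$ depends only on the dimension. This follows from John's theorem, after an affine change of variables, and the equivalence of norms on quadratic polynomials. Therefore
$$\int_ZG_Z\ge c\lambda\alpha_Z\ge c\operatorname{area}(Z)^{2/n}\alpha_Z\ge c\,\alpha_Z^{1+2/n}.$$
The resulting bound $\int_ZG_Z\ge c\,\alpha_Z^{1+2/n}$ also holds when $\nu_1=0$.

**Conclusion.** We may assume $\alpha>0$. By Hölder's inequality and (10),
$$\alpha^{1+2/n}\le N(b)^{2/n}\sum_Z\alpha_Z^{1+2/n}\le C\,N(b)^{2/n}\varepsilon\alpha.$$
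Thus $\operatorname{vol}(\mathcal D)\le\alpha\le CN(b)\varepsilon^{n/2}$. ∎

### A.4 Proof of Lemma 2

We first record some geometric facts. The fields $v$ and $\omega$ are Lipschitz. The map $D\nu(p)$ is symmetric and uniformly negative definite on the tangent space. For $p,y\in\Sigma$, the curvature bounds give
$$c|y-p|^2\le\nu(p)\cdot(y-p)\le C|y-p|^2,\qquad|\omega|\le C|v|,\qquad\omega\cdot v\le-c|v|^2. \tag{11}$$
By symmetry of $D\nu$,
$$\nu(p)\cdot v(y)=(\nu(p)-\nu(y))\cdot v(y)=-\omega(p)\cdot(y-p)+O(|y-p|^2). \tag{12}$$
Using (11), choose $\theta\in(0,\frac14]$ such that
$$|v'-v(p)|\le3\theta|v(p)|\quad\Longrightarrow\quad\omega(p)\cdot v'\le-c|v(p)|^2. \tag{13}$$
By Grönwall's inequality, we can choose $\tau\in(0,1]$ such that
$$|v(\Phi_t(p))-v(p)|\le\theta|v(p)|\qquad\text{for }p\in\Sigma,\ |t|\le6\tau. \tag{14}$$
Finally, $k\ge\max\{1,s^2/h\}$ gives
$$s\Delta\le\sqrt h,\qquad s^2\Delta\le h. \tag{15}$$

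**Number of sites.** By (14), the arc $\Phi_{[-\tau,\tau]}(\gamma)$ has diameter at least $\tau s$. It therefore contains at least $c(1+s/\sqrt h)$ points at mutual distance at least $\sqrt h$. Different arcs are $\sqrt h$ apart, so packing on $\Sigma$ gives
$$\sum_{\gamma\in\Gamma}(1+s/\sqrt h)\le Ch^{-(n-1)/2}.$$
Since $s$ is bounded, a chain has $6k+1\le Ch^{-1/2}(1+s/\sqrt h)$ sites. The total is at most $Ch^{-n/2}$.

**Covering.** Let $y\in\Sigma$. By maximality of $\Gamma$, we have $|\Phi_t(\gamma)-\Phi_{t'}(y)|\le\sqrt h$ for some $\gamma\in\Gamma$ and $|t|,|t'|\le\tau$. Applying $\Phi_{-t'}$ gives $|\Phi_{t-t'}(\gamma)-y|\le C\sqrt h$. By (14) and (15), the point $\Phi_{t-t'}(\gamma)$ is within $2\sqrt h$ of a site with $|j|\le2k$.

**Overlap.** Split $[-3\tau,3\tau]$ into six intervals $[t_0,t_0+\tau]$, and fix one. Suppose that $\Phi_t(\gamma)$ lies in the given ball for some $t$ in this interval. Then $\Phi_{t-t_0}(\gamma)$ lies in the image under $\Phi_{-t_0}$ of the part of $\Sigma$ in the ball. That image has diameter at most $CR\sqrt h$. For different $\gamma$ these points are $\sqrt h$ apart, so there are at most $C(R)$ of them. ∎

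### A.5 Proof of Lemma 3

**Distance from $\mathcal G$.** Let $x\in\mathcal P\setminus\operatorname{int}\mathcal G$. Write $x=y-d\,\nu(y)$, where $y\in\Sigma$ is the nearest point and $d\ge0$. By Lemma 2, there is a site $p$ with $a_p=0$ and $|y-p|\le C\sqrt h$. For small $h$, (11) gives $0\le\ell_p(x)\le Ch-d/2$. Hence $d\le C_1h$, where $C_1$ does not depend on $A$. Set $A=2C_1$.

**Proof of (3).** Let $x\in\mathcal P$ and $\ell_p(x)=0$. Then $x\notin\operatorname{int}\mathcal G$, and with $y$ as above,
$$0=\ell_p(x)\ge c|y-p|^2-C_1h+a_p.$$
This gives $|x-p|\le C\sqrt h$. It also gives $a_p<Ah$, so $p$ is not an end of its chain. Both $\Phi_{\Delta}(p)$ and $\Phi_{-\Delta}(p)$ are therefore sites.

For $|t|\le\Delta$, put $L(t)=\nu(\Phi_t(p))\cdot(x-\Phi_t(p))$. Since $\nu\cdot v=0$,
$$L'(t)=\omega(\Phi_t(p))\cdot(x-\Phi_t(p)).$$
This function has Lipschitz constant at most $C(s\sqrt h+s^2)$. By (15), $|L'(t)-L'(0)|\le Ch$.

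The point $x$ satisfies the constraints of the two adjacent sites, whose offsets differ from $a_p$ by at most $Ah\Delta/\tau$. Hence
$$L(\pm\Delta)-L(0)\ge-Ah\Delta/\tau.$$
Together these give $|\omega(p)\cdot(x-p)|=|L'(0)|\le Ch$.

Now (12) and $|x-y|\le C_1h$ give $\nu(p)\cdot v(y)=O(h)$. Since $\nu(p)\cdot\nu(y)\ge\frac12$,
$$\nu(p)\cdot F(x)=\big(\nu(y)\cdot F(y)\big)\big(\nu(p)\cdot\nu(y)\big)+\nu(p)\cdot v(y)+O(h)\ge\varepsilon/2-Ch.$$

**Neighbors.** Let $p'$ be a neighbor of $p$. Apply (3) to both sites at a common point, and use that $\omega$ is Lipschitz. This gives
$$|p'-p|\le C_2\sqrt h,\qquad|\omega(p)\cdot(p'-p)|\le C_2h. \tag{16}$$
By Lemma 2, at most $C$ chains contain a neighbor of $p$. Fix such a chain, with parameters $s,k,\Delta$, and a neighbor $p'$ on it. We have $|v(p')-v(p)|\le C_3\sqrt h$.

If $|v(p)|\le C_3\sqrt h/\theta$, then (14) gives $s\le C\sqrt h$. The whole chain then has at most $C$ sites.

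Otherwise, (14) shows that the velocity along the entire chain is within $3\theta|v(p)|$ of $v(p)$. In particular $k\le C|v(p)|^2/h$. By (13), the linear function $y\mapsto\omega(p)\cdot y$ decreases from each site of the chain to the next by at least $c|v(p)|^2\Delta\ge ch$. So at most $C$ sites of the chain satisfy (16). ∎

### A.6 Proof of Theorem 3

Take $h=c\varepsilon$, with $c$ so small that Lemmas 2 and 3 apply, the last bound in (3) is positive, and $\mathcal P$ lies within $\varepsilon/2$ of $\mathcal G$. The network has at most $C\varepsilon^{-n/2}$ neurons.

The set $\mathcal D$ contains $\mathcal P$ and lies in the bounded polyhedron $\{\ell_p\ge-\beta\text{ for all }p\}$. It decreases to $\mathcal P$ as $\beta\downarrow0$. Let $I(x)=\{p:\ell_p(x)\le0\}$. For small enough $\beta$, every $x\in\mathcal D$ has the following properties:

- it lies within $\varepsilon$ of $\mathcal G$;
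- any two sites in $I(x)$ are neighbors;
- $\nu(p)\cdot F(x)>0$ for all $p\in I(x)$.

Indeed, there are finitely many sites, so violations along a sequence $\beta\downarrow0$ would converge, after passing to a subsequence, to a point of $\mathcal P$ that contradicts Lemma 3 or the definition of neighbors.

**Invariance.** Follow the flow of $F$ from $x\in\mathcal D$. For a short time, each $\ell_p$ with $p\in I(x)$ increases, and every other $\ell_p$ stays positive. Hence $b$ does not decrease during that time. Since $\mathcal D$ is compact, it follows that the trajectory exists and stays in $\mathcal D$ for all $t\ge0$.

**Counting.** At a zero $x$ of $b$, some $\ell_p(x)$ is negative. Every activation set in $\mathbf S(x)$ is therefore a nonempty subset of $I(x)$. The cell of $x$ is determined by $I(x)$ and by the subset on which $\ell_p(x)=0$.

By Lemma 3, $|I(x)|\le C$, and each site belongs to at most $C$ sets of mutual neighbors. Hence $|\mathbf S(x)|\le C$, and both $N(b)$ and $Q(b)$ are at most a constant times the number of sites. By Lemma 2, this is at most $C\varepsilon^{-n/2}$. ∎
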